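\documentclass[11pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Stable Recovery in Sparse Phase Retrieval via the $\ell_q$-Analysis Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}\,\,
The $\ell_q$-analysis model, $0<q\le1$, estimates a signal with nearly sparse frame coefficients from the magnitudes of its linear measurements. Huo and Xiao \cite{HX25} proved that this estimate is stable under the strong dictionary restricted isometry property (S-DRIP) of order $tk$ with $0<t<\frac43$. Their proof adapts the long computation by which Zhang and Li \cite{ZL18} settled a conjecture of Cai and Zhang. We give a short, self-contained proof of the theorem with the same constants. After a shift, the restricted isometry property provides a quadratic form that is nonnegative on sparse vectors. Such a form obeys Jensen's inequality for a suitable random sampling, and one difference of two squares then gives the key estimate for the whole range of $t$. The proof also shows that the condition required for $q=1$ suffices for every $q\in(0,1]$.

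\section{Introduction}\label{sec:intro}
In real phase retrieval, one observes the magnitudes $|Ax_0|$ of the measurements of a signal $x_0\in\R^n$ by a matrix $A\in\R^{m\times n}$, and wishes to determine $x_0$ up to sign. Many signals have nearly sparse coefficients $D^*x_0$ with respect to a redundant dictionary $D\in\R^{n\times N}$, where $*$ denotes transposition. For such signals it is natural to use the $\ell_q$-analysis model with $0<q\le1$ and noise level $\epsilon\ge0$,
\begin{equation}\label{model}
\min\|D^*x\|_q^q\quad\mbox{subject to}\quad\big\||Ax|-|Ax_0|\big\|_2\le\epsilon.
\end{equation}

The recovery conditions for (\ref{model}) come from compressed sensing. For linear measurements, Cai and Zhang \cite{CZ14} found the sharp bound on the restricted isometry constant $\delta_{tk}$ for $t\ge\frac43$, and conjectured that it is $\delta_{tk}<\frac{t}{4-t}$ for $t<\frac43$. Zhang and Li \cite{ZL18} proved the conjecture. For phaseless measurements, Voroninski and Xu \cite{VX16} introduced the strong restricted isometry property, and Gao, Wang and Xu \cite{GWX16} showed that it gives stable recovery. Its dictionary version, the S-DRIP, was used by Gao \cite{Gao} for $q=1$ and $t>1$, and by Cao and Huang \cite{CH22} for $0<q\le 1$ and $t\ge2$.

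Huo and Xiao \cite[Theorem 4.1]{HX25} then treated $0<q\le1$ and $0<t<\frac43$. Following \cite{ZL18}, they decompose the tail of the error in three ways and evaluate sums over subsets of its head with binomial identities. The sizes of the subsets depend on the parity of $tk$. The sums are combined by two long identities, one for $t<1$ and one for $t\ge1$, for which the reader is referred to \cite{ZL18}. Two lemmas of \cite{CZ13} are needed as well.

We reprove this theorem without any of these tools. Our test vectors are those of \cite{ZL18}, and the reduction to linear measurements is that of \cite{VX16,GWX16}. The simplification comes from two observations. First, for a form that is nonnegative on sparse vectors, the average over subsets need not be evaluated, since a Jensen inequality bounds it in the right direction. Second, the resulting inequality is affine in the number of entries sampled from the head. We may therefore set this number equal to $\frac34tk$, integer or not, and this gives exactly the required estimate.

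A recent preprint of R.~Y.~Zhang \cite{Zhang26} extends the bound $\frac{t}{4-t}$ to the LASSO through a head--tail estimate whose constants match those of (\ref{head}) below. We claim no novelty for that estimate, and we have not compared our argument with the proof in \cite[Section V]{Zhang26}.

Section~\ref{sec:pre} fixes the notation and proves a sampling lemma. Section~\ref{sec:key} contains the key inequality. The recovery theorem is in Section~\ref{sec:main}, and Section~\ref{sec:con} concludes. The constants are computed in the appendix.

\section{Preliminaries}\label{sec:pre}
As in \cite{HX25}, $D$ is a tight frame normalized by $DD^*=I_n$. Hence $\|D^*x\|_2=\|x\|_2$ and $\|Dw\|_2\le\|w\|_2$ for all $x\in\R^n$ and $w\in\R^N$. We write $[1:N]=\{1,\dots,N\}$ and fix $k\in[1:N]$. A vector is $r$-sparse if at most $r$ of its entries are nonzero, and $\sigma_k(w)_q$ is the minimum of $\|w-w'\|_q$ over all $k$-sparse $w'$. The vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere, $p\circ w$ is the entrywise product, and $e_i$ is the $i$th unit vector. The matrix $A_S$ consists of the rows of $A$ indexed by $S$.

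\begin{Definition}[D-RIP \cite{CEN11} and S-DRIP \cite{Gao}]
A matrix $\Phi$ with $n$ columns has the D-RIP of order $s$ with constant $\delta\ge0$ if, for all $\lceil s\rceil$-sparse $w\in\R^N$,
\[
(1-\delta)\|Dw\|_2^2\le\|\Phi Dw\|_2^2\le(1+\delta)\|Dw\|_2^2.
\]
The matrix $A$ has the S-DRIP of order $s$ with constants $\theta_-,\theta_+\in(0,2)$ if, for all such $w$ and all $S\subseteq[1:m]$ with $|S|\ge\frac m2$,
\[
\theta_-\|Dw\|_2^2\le\|A_SDw\|_2^2\le\theta_+\|Dw\|_2^2.
\]
\end{Definition}

Thus a fractional order is rounded up, as in \cite{CZ14,HX25}. We always take $tk>1$, so that $\lceil tk\rceil\ge2$. This is implicit in \cite{HX25} and cannot be dropped (see Remark~\ref{rem:order}).

The following lemma describes pivotal sampling \cite{DT98}, also known as randomized pipage rounding \cite{AS04,HO13}. It will also take the place of the sparse representation of a polytope from \cite{CZ14}. Oliveira \cite{Oli13} applied a different sampling to forms that are nonnegative on sparse vectors.

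\begin{Lemma}\label{lem:sample}
Let $r\ge0$ be an integer, and let $p\in[0,1]^N$ satisfy $\sum_ip_i\le r$. There is a random set $T\subseteq[1:N]$ with $|T|\le r$ and $\mathbb{P}(i\in T)=p_i$ for all $i$, such that
\begin{equation}\label{jensen}
Q(p\circ w)\le\E\,Q(w_T)
\end{equation}
for every $w\in\R^N$ and every quadratic form $Q$ that is nonnegative on $2$-sparse vectors.
\end{Lemma}

\begin{proof}
We use induction on the number of entries of $p$ in $(0,1)$. If there are none, let $T$ be the support of $p$. If $p_i$ is the only one, put $d=e_i$. Otherwise, choose two of them, $p_i$ and $p_j$, and put $d=e_i-e_j$. The line $p+\R d$ meets $[0,1]^N$ in a segment. Its endpoints $p'$ and $p''$ have fewer entries in $(0,1)$, and their coordinate sums are at most $\lceil\sum_lp_l\rceil\le r$. Write $p=\lambda p'+(1-\lambda)p''$. Since $Q(d\circ w)\ge0$, the function $Q(\,\cdot\circ w)$ is convex on this line, so
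\[
Q(p\circ w)\le\lambda Q(p'\circ w)+(1-\lambda)Q(p''\circ w).
\]
Let $T$ be the random set for $p'$ with probability $\lambda$, and the one for $p''$ otherwise.
\end{proof}

\section{An Inequality for Forms Nonnegative on Sparse Vectors}\label{sec:key}
This section contains the main step of the proof. In the application, $u$ and $v$ are the head and the tail of the frame coefficients of the error.

\begin{Lemma}\label{lem:key}
Let $\frac1k<t\le\frac43$. Let $B$ be a symmetric bilinear form on $\R^N$ such that $Q(w):=B(w,w)$ satisfies
\begin{equation}\label{hyp}
0\le Q(w)\le2\delta\|w\|_2^2\quad\mbox{for all $\lceil tk\rceil$-sparse }w.
\end{equation}
Suppose that $u,v\in\R^N$ have disjoint supports, $u$ is $k$-sparse, and $\|v\|_\infty\le\alpha$ and $\|v\|_1\le k\alpha$ for some $\alpha>0$. Then
\begin{equation}\label{key}
B(u,u+v)\le\frac{\delta}{t}\left(3\|u\|_2^2+k\alpha^2\right).
\end{equation}
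\end{Lemma}

\begin{proof}
Increasing $t$ to $\min\{\lceil tk\rceil/k,\frac43\}$ leaves (\ref{hyp}) unchanged and strengthens (\ref{key}). So we may assume that $tk$ is an integer or that $t=\frac43$.

Take an integer $a$ with $\frac{tk}2\le a\le\min\{tk,k\}$, and put $b=tk-a$, so that $0\le b\le a\le k$. Draw two independent sets from Lemma~\ref{lem:sample}. For $T$, take $r=a$, with $p_i=\frac ak$ on the support of $u$ and $p_i=0$ elsewhere. For $T'$, take $r=\lceil b\rceil$ and $p_i=\frac{b|v_i|}{k\alpha}$. The random vectors $X=u_T$ and $Y=\alpha\,\mathrm{sign}(v)_{T'}$ satisfy
\begin{equation}\label{moments}
\E X=\frac ak u,\qquad \E\|X\|_2^2=\frac ak\|u\|_2^2,\qquad \E Y=\frac bk v,\qquad \E\|Y\|_2^2\le b\alpha^2.
\end{equation}
Their supports are disjoint, of total size at most $a+\lceil b\rceil=\lceil tk\rceil$. Hence (\ref{hyp}) gives
\[
\Big(1+\frac ba\Big)\Big[\Big(1-\frac ba\Big)Q(X)+2B(X,Y)\Big]
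=Q(X+Y)-Q\Big(\frac baX-Y\Big)\le2\delta\left(\|X\|_2^2+\|Y\|_2^2\right).
\]
We have $\E Q(X)\ge\frac{a^2}{k^2}Q(u)$ by (\ref{jensen}), and $\E B(X,Y)=\frac{ab}{k^2}B(u,v)$ by independence. Since $1-\frac ba\ge0$ and $1+\frac ba=\frac{tk}a$, taking expectations and multiplying by $k$ yields
\begin{equation}\label{affine}
t\big[(a-b)Q(u)+2bB(u,v)\big]\le2\delta\left(a\|u\|_2^2+bk\alpha^2\right).
\end{equation}

For $a=\frac34tk$ and $b=\frac14tk$, this is (\ref{key}) multiplied by $2tb$, so it remains to justify this value of $a$. If $t=\frac43$, it is the permitted integer $k$. If $tk$ is an integer, then $tk\ge2$, and so
\[
\lceil tk/2\rceil\le\tfrac34tk\le\min\{tk,k\}.
\]
The two outer numbers are permitted integers. With $b=tk-a$, both sides of (\ref{affine}) are affine in $a$. Hence (\ref{affine}) holds for every real $a$ between these two integers.
\end{proof}

\begin{Remark}
When $tk$ is an integer and $N\ge2k$, equality can occur in (\ref{key}). Take $Q(w)=\frac{2\delta}{tk}(\sum_iw_i)^2$ and $\alpha=1$, and let $u,v$ be the indicator vectors of disjoint sets of size $k$.
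\end{Remark}

\section{Stable Recovery under the S-DRIP}\label{sec:main}
We now state the theorem of Huo and Xiao. For $0<q\le1$ and $x_0\in\R^n$, abbreviate
\begin{equation}\label{kappa}
\kappa=2^{\frac1q-1},\qquad\rho=\frac{2^{\frac2q-1}\sigma_k(D^*x_0)_q}{k^{\frac1q-\frac12}}.
\end{equation}
Since $\kappa^2=2^{\frac2q-2}$ and $2\kappa=2^{\frac1q}$, the condition and the constants below are exactly those of \cite{HX25}.

\begin{Theorem}[{\cite[Theorem 4.1]{HX25}}]\label{thm:main}
Let $x_0\in\R^n$, and let $A$ have the S-DRIP of order $tk>1$ with constants $\theta_-,\theta_+\in(0,2)$, where
\begin{equation}\label{cond}
\max\left\{\frac{(3+\kappa^2)(1-\theta_-)}{2-\theta_-},\;\frac{(3+\kappa^2)(\theta_+-1)}{\theta_+}\right\}<t<\frac43.
\end{equation}
Then every minimizer $\hat x$ of (\ref{model}) obeys
\[
\min\{\|\hat x-x_0\|_2,\|\hat x+x_0\|_2\}\le c_1\epsilon+c_2\rho,
\]
where, with $\tilde t=\max\{t,\sqrt t\}$ and $\Delta=t-(3+\kappa^2-t)\delta$,
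\begin{equation}\label{const}
c_1=\frac{(1+\kappa)\tilde t\sqrt{1+\delta}}{\Delta},\qquad
c_2=\frac{(1+\kappa)\big(2\kappa\delta+\sqrt{\Delta\delta}\big)}{\Delta}+1.
\end{equation}
Here $\delta=\delta_{tk}$ may be $\max\{1-\theta_-,\theta_+-1\}$, or any smaller D-RIP constant of order $tk$ of the submatrix $A_S$ selected in the proof.
\end{Theorem}

The theorem follows from its counterpart for linear measurements, which is \cite[Lemma 4.2]{HX25}. We deduce that statement from Lemma~\ref{lem:key} in the appendix.

\begin{Lemma}\label{lem:linear}
Let $\frac1k<t<\frac43$, and let $\Phi$ have the D-RIP of order $tk$ with constant $\delta<\frac{t}{3+\kappa^2-t}$. If $\|D^*\hat x\|_q\le\|D^*x_0\|_q$ and $\|\Phi(\hat x-x_0)\|_2\le\epsilon$, then $\|\hat x-x_0\|_2\le c_1\epsilon+c_2\rho$, with $c_1,c_2$ as in (\ref{const}).
\end{Lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $x_0$ is feasible, $\|D^*\hat x\|_q\le\|D^*x_0\|_q$. After replacing $\hat x$ by $-\hat x$ if necessary, we can select a set $S$ with $|S|\ge\frac m2$ on which $(A\hat x)_i(Ax_0)_i\ge0$. Then
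\[
\|A_S(\hat x-x_0)\|_2=\big\||A_S\hat x|-|A_Sx_0|\big\|_2\le\epsilon.
\]
By the S-DRIP, $\max\{1-\theta_-,\theta_+-1\}$ is a D-RIP constant of order $tk$ for $A_S$. The first inequality in (\ref{cond}) says precisely that this number is less than $\frac{t}{3+\kappa^2-t}$. Now apply Lemma~\ref{lem:linear} to $\Phi=A_S$.
\end{proof}

\begin{Remark}\label{rem:order}
The proof in \cite{HX25} writes the order as a sum of two positive integers, so it also requires $\lceil tk\rceil\ge2$. As in the linear case \cite{CZ13}, the theorem is false at order one. Take $A=(1,1)$, $D=2^{-1/2}[I_2,I_2]$, $k=2$, $t=\frac12$, $\epsilon=0$ and $x_0=e_1$. Then $\theta_-=\theta_+=1$ and $\rho=0$, but $e_2$ is a minimizer of (\ref{model}).
\end{Remark}

\begin{Remark}
We have not used the assumption of \cite{HX25} that $x_0$ is dictionary-$k$-sparse. The proof also covers the case $tk<\frac43k\le\lceil tk\rceil$, in which replacing $t$ by $\lceil tk\rceil/k$ would leave the range $t<\frac43$.
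\end{Remark}

The same argument removes the dependence of the recovery condition on $q$.

\begin{Corollary}
For any $\lambda\in(0,1)$, Theorem~\ref{thm:main} and Lemma~\ref{lem:linear} remain true with
\[
\kappa=\lambda^{1-\frac1q},\qquad\rho=(1-\lambda)^{1-\frac1q}\,2^{\frac1q}k^{\frac12-\frac1q}\sigma_k(D^*x_0)_q
\]
in place of (\ref{kappa}). In particular, if (\ref{cond}) holds with $4$ in place of $3+\kappa^2$, then recovery by (\ref{model}) is stable for every $q\in(0,1]$.
\end{Corollary}

\begin{proof}
The values of $\kappa$ and $\rho$ are used only to obtain (\ref{alpha}). That inequality holds for the new values because $(x+y)^{1/q}\le\lambda^{1-1/q}x^{1/q}+(1-\lambda)^{1-1/q}y^{1/q}$ for $x,y\ge0$, by convexity. For the last assertion, take $\lambda$ close enough to $1$.
\end{proof}

\section{Conclusion}\label{sec:con}
We have derived the stable recovery theorem of \cite{HX25}, with its original constants, from one sampling lemma and one difference of squares. For $D=I_n$ and $q=1$, Lemma~\ref{lem:linear} gives the sufficiency of $\delta_{tk}<\frac t{4-t}$, so the argument also reproves the result of Zhang and Li \cite{ZL18}. It explains the endpoint $\frac43$ as well: three quarters of the $tk$ sampled entries are taken from a head that has only $k$ entries.

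\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Proof of Lemma \ref{lem:linear}}

\begin{proof}
Put $h=\hat x-x_0$, which we may assume to be nonzero. Let $z=D^*h$, $y=D^*x_0$ and $\sigma=\sigma_k(y)_q$. Write $z=u+v$, where $u$ keeps $k$ entries of $z$ of largest magnitude and $v$ keeps the others.

We begin with the usual bound on the tail. If $J$ indexes $k$ entries of $y$ of largest magnitude, then $\|y_{J^c}\|_q=\sigma$ and
\[
\|y_J\|_q^q+\sigma^q\ge\|y+z\|_q^q\ge\|y_J\|_q^q-\|z_J\|_q^q+\|z_{J^c}\|_q^q-\sigma^q.
\]
Define $\alpha>0$ by $k\alpha^q=\|u\|_q^q+2\sigma^q$. By the choice of $u$, we get $\|v\|_q^q\le\|z_{J^c}\|_q^q\le k\alpha^q$ and $\|v\|_\infty^q\le\|u\|_q^q/k\le\alpha^q$. Therefore
\begin{equation}\label{tail}
\|v\|_\infty\le\alpha,\qquad\|v\|_1\le\alpha^{1-q}\|v\|_q^q\le k\alpha,\qquad\|v\|_2\le\sqrt k\,\alpha.
\end{equation}
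The convexity of $x\mapsto x^{1/q}$ and the power mean inequality $k^{-1/q}\|u\|_q\le k^{-1/2}\|u\|_2$ give
\begin{equation}\label{alpha}
\sqrt k\,\alpha\le\kappa\|u\|_2+\rho.
\end{equation}

Next we bound $\|\Phi Du\|_2$. Let $a=\min\{\lceil tk\rceil,k\}$. Lemma~\ref{lem:sample} provides an $a$-sparse random vector $X=u_T$ satisfying the first two identities of (\ref{moments}). Hence
\[
\frac{a^2}{k^2}\|\Phi Du\|_2^2\le\E\|\Phi DX\|_2^2\le(1+\delta)\frac ak\|u\|_2^2.
\]
As $\frac ka\le\max\{1,\frac1t\}$, it follows that $t\|\Phi Du\|_2\le\tilde t\sqrt{1+\delta}\,\|u\|_2$.

Now consider the shifted form
\[
B(w,w')=(1+\delta)\langle Dw,Dw'\rangle-\langle\Phi Dw,\Phi Dw'\rangle.
\]
It satisfies (\ref{hyp}), by the D-RIP and $\|Dw\|_2\le\|w\|_2$. Since $Dz=h$ and $\langle Du,h\rangle=\langle u,z\rangle=\|u\|_2^2$, we have
\[
tB(u,u+v)=t(1+\delta)\|u\|_2^2-t\langle\Phi Du,\Phi h\rangle\ge t(1+\delta)\|u\|_2^2-\tilde t\sqrt{1+\delta}\,\epsilon\|u\|_2.
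\]
By (\ref{tail}), Lemma~\ref{lem:key} applies, and it yields
\begin{equation}\label{head}
\big[t-(3-t)\delta\big]\|u\|_2^2\le\tilde t\sqrt{1+\delta}\,\epsilon\|u\|_2+\delta k\alpha^2.
\end{equation}
Inserting (\ref{alpha}), we obtain
\[
\Delta\|u\|_2^2\le\big(\tilde t\sqrt{1+\delta}\,\epsilon+2\kappa\delta\rho\big)\|u\|_2+\delta\rho^2,
\]
where $\Delta>0$ by hypothesis. For $\beta,\gamma\ge0$, the inequality $\Delta\xi^2\le\beta\xi+\gamma$ implies $\Delta\xi\le\beta+\sqrt{\Delta\gamma}$. Thus
\[
\Delta\|u\|_2\le\tilde t\sqrt{1+\delta}\,\epsilon+\big(2\kappa\delta+\sqrt{\Delta\delta}\big)\rho.
\]
Finally, by (\ref{tail}) and (\ref{alpha}),
\[
\|h\|_2=\|z\|_2\le\|u\|_2+\|v\|_2\le(1+\kappa)\|u\|_2+\rho\le c_1\epsilon+c_2\rho.\qedhere
\]
\end{proof}

\end{document}
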